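\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\toD}{\stackrel{D}{\longrightarrow}}

\begin{document}

\title{Phase transitions in extremal quantile regression\\ with many covariates and heavy tailed distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tail quantile regression is often fitted with a number $p$ of coefficients that is not small relative to the expected number $k=n(1-\tau)$ of observations above the target.
The classical theory separates the intermediate order, where the estimator is consistent and asymptotically normal, from the extreme order, where it is neither. In practice the line is drawn in terms of $k/p$.
We determine the limit of the ordinary regression quantile for all levels $\tau\to1$ and all extreme value indices $\gamma>0$, in a linear or additive $B$-spline location-scale model with many independent covariates and $p=o(n)$.
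The relevant unit for $k$ is $\nu=p/\{2\log(n/p)\}$.
Without a penalty or a sparse location function, the fit is consistent whenever $k/\nu\to\infty$, which allows $k/p\to0$. For $\gamma\le1/2$ this condition is also necessary.
The classical variance formula fails earlier, at $k\asymp p\log(n/p)$, and below that point the true variance is smaller.
If $\gamma\le1/2$, the location coefficients are asymptotically normal at every level, including the extreme order.
If $\gamma>1/2$, normality ends at $k\asymp\sqrt\nu$ and the extreme order limit is stable.
When $\gamma<1/2$ and $k/\nu\to0$, the fit stops responding to $\tau$, and a Hill-type estimator built on such fits tends to zero.
\end{abstract}

\section{Introduction}

Studies of floods, air pollution and insurance losses ask how a high quantile of a response changes with covariates.
Only about $k=n(1-\tau)$ of the $n$ observations lie above the conditional $\tau$th quantile, while the number $p$ of coefficients grows with every covariate and every knot.
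It is therefore common for $p$ to be comparable to $k$ or larger.
This paper determines what the estimator of Koenker and Bassett (1978) does in that situation when the response has a heavy tail.

The theory for a fixed number of covariates is well developed.
Smith (1994) and Portnoy and Jure\v{c}kov\'a (1999) studied the most extreme regression quantile, and Chernozhukov (2005) gave the general theory for linear models.
Wang et al.\ (2012) combined regression quantiles with a Hill-type estimator and extrapolation.
Daouia et al.\ (2013) treated kernel estimators, Yoshida (2021a) penalized splines in one covariate, and Yoshida (2021b) additive models.

These works distinguish two orders of the quantile level.
At the intermediate order, $k\to\infty$, the linear regression quantile is consistent in relative terms and asymptotically normal.
At the extreme order, $k=O(1)$, it is inconsistent and its limit is a functional of a Poisson process.
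Chernozhukov and Fern\'andez-Val (2011) proposed a rule of thumb that chooses between the two according to $k/p$.
Yoshida (2021a, Remark 3 and Section 6) left open where the boundary lies, and singled out additive models as the next case to be understood.
These two questions are our starting point. For a location of the boundary to involve $p$, the theory must let $p$ grow.

Results in growing dimension mostly concern a fixed level $\tau$.
See He and Shao (2000) and Belloni et al.\ (2019) for $p=o(n)$, and El Karoui et al.\ (2013) and Bai et al.\ (2021) for $M$-estimators and regression quantiles with $p$ proportional to $n$.
In the tail, the closest work is Tang et al.\ (2024). They give error bounds for an $\ell_1$-penalized estimator under sparsity, with $k$ of larger order than $\sqrt n$.
Chen and Zhou (2026) study a different class of models, generalized linear models for extremes.
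We know of no earlier limit theorem for regression quantiles with many covariates in the range $\tau\to1$, $k=O(p)$.

We study the unpenalized estimator when the location is an arbitrary additive spline in many independent covariates and the scale depends on a fixed number of further covariates. Put
\[
L=\log(n/p),\qquad \nu=\frac{p}{2L}.
\]
The following table summarizes the results. In it $f$ is the location function, $\gamma$ is the extreme value index (EVI), and $C_*$ is an explicit constant.

\begin{center}
\begin{tabular}{lll}
\hline
Range of $k$ & Fitted function & Location coefficients\\
\hline
$k\ge C_*pL$ & consistent & normal, classical variance\\
$\nu\ll k<C_*pL$ & consistent & normal, smaller variance\\
$k\asymp\nu$ & nonrandom distorted limit & normal\\
$k\ll\nu$, $\gamma<1/2$ & limit free of $\tau$ & normal\\
$k\ll\nu$, $\gamma=1/2$ & $f$ plus a constant & normal\\
$\sqrt\nu\ll k\ll\nu$, $\gamma>1/2$ & $f$ plus a constant & normal\\
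$k=O(\sqrt\nu)$, $\gamma>1/2$ & $f$ plus a random constant & not normal\\
\hline
\end{tabular}
\end{center}

Thus the classical variance, consistency and normality end at three different places, and none of them is $k\asymp p$.

The reason is that the nonextreme observations regularize the fit.
On the scale of a heavy tailed high quantile, almost all responses lie very close to $f$, and the fit must stay above almost all of them.
This confines the bulk of the coefficient error to a ball whose relative radius is of order $(2L)^{-1/2}$.
That radius is known from the geometry of random polytopes, up to constants (Litvak et al.\ 2005) and sharply for the value of a random linear program (Bakhshi et al.\ 2024; see also Stojnic 2024).
Our Lemma 2 is a uniform version of the upper bound of Bakhshi et al., and like their proof it rests on moderate deviations.
That positivity constraints can replace a penalty was observed for least squares by Slawski and Hein (2013).
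What is new here is the interaction of this constraint with the largest observations, and the resulting limit theory.

Section 2 states the model. Section 3 contains the theorems, and Section 4 discusses their scope. All proofs are in the Appendix.

\section{Conditional extremal quantiles}

\subsection{Extreme value theory}

We observe independent copies $(T_i,X_i,Y_i)$, $i=1,\ldots,n$, of $(T,X,Y)$, where
\begin{equation}
Y=f(T,X)+h(T)Z. \label{model}
\end{equation}
The covariate $T$ has fixed dimension. The covariate $X$ has $d=d_n$ coordinates, and we write $X_i=(X_{i1},\ldots,X_{id})$.
Let $F$ and $q$ be the distribution and quantile functions of $Z$, and let $U(t)=q(1-1/t)$.
The conditional quantile of $Y$ is $q_Y(\tau|t,x)=f(t,x)+h(t)q(\tau)$.

\medskip
\noindent{\bf Conditions A}
\begin{enumerate}
\item[A1.] The error $Z$ is independent of $(T,X)$, and $F$ does not depend on $n$.
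\item[A2.] For large $z$, $F$ has a density $F'$, and $zF'(z)/\{1-F(z)\}\to1/\gamma$ as $z\to\infty$, where $\gamma>0$.
\end{enumerate}

Condition A2 is the von Mises condition. It implies that $1-F$, $F'$ and $U$ are regularly varying with indices $-1/\gamma$, $-1/\gamma-1$ and $\gamma$.
We use the uniform convergence theorem, Potter's bounds and Karamata's theorem for such functions as given in de Haan and Ferreira (2006, Appendix B).
No second-order condition is needed, and the lower tail of $Z$ is arbitrary.

\subsection{Additive $B$-spline model}

Let $\mathcal G$ be a finite-dimensional space of functions of $t$, and let $\phi$ be an $\mathbb R^K$-valued function. Define
\[
\mathcal S=\Big\{s(t,x)=g(t)+\sum_{j=1}^d\phi(x_j)^\top\beta_j:\ g\in\mathcal G,\ \beta_j\in\mathbb R^K\Big\},\qquad p=Kd.
\]
For $s\in\mathcal S$ we write $Es=E[s(T,X)]$ and $\|s\|^2=E[s(T,X)^2]$, with $s$ held fixed.

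\medskip
\noindent{\bf Conditions B}
\begin{enumerate}
\item[B1.] The support $\mathcal T$ of $T$ is compact. The space $\mathcal G$ consists of continuous functions on $\mathcal T$ and contains the constants and $h$. Moreover $\underline h=\min h>0$.
\item[B2.] The coordinates of $X$ are i.i.d.\ and independent of $T$. The function $\phi$ is bounded, and $\phi(X_{11})$ has mean zero and covariance $I_K$.
\item[B3.] We have $f(t,x)=f_0(t)+\sum_j\phi(x_j)^\top b_j\in\mathcal S$.
\item[B4.] As $n\to\infty$, $d/n\to0$ and $d/(\log n)^5\to\infty$. Only $d$ and $f$ depend on $n$.
\end{enumerate}

An additive $B$-spline model with fixed knots has this form once the basis is centered and orthonormalized. The linear model is the case $K=1$.
The coefficients $b_j$ may all be nonzero and of any size.
A scale that depends on finitely many covariates is also assumed in the main example of Tang et al.\ (2024).
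Positivity nearly forces this: if $h=h_0+\sum_jh_j(x_j)\ge0$ with independent centered components, then $\sum_jE|h_j|\le2h_0$.

\section{$B$-spline estimator for extremal quantiles}

Let $\rho_\tau(u)=u\{\tau-I(u<0)\}$. The estimator $\tilde q_Y(\tau|t,x)=\tilde g(t)+\sum_j\phi(x_j)^\top\tilde b_j$ minimizes
\begin{equation}
\sum_{i=1}^n\rho_\tau\{Y_i-s(T_i,X_i)\}\quad\mbox{over } s\in\mathcal S. \label{est}
\end{equation}
If there are several minimizers, we take the one with the smallest residual sum of squares.
Throughout, Conditions A and B hold, $\tau=\tau_n\in(0,1)$ tends to 1, $k=n(1-\tau)$, and $j$ is a fixed index.
Every sequence of levels has a subsequence that is covered by one of the three theorems below.

\subsection{Estimation of intermediate order quantiles}

Let $\bar h=1/E[1/h(T)]$ be the harmonic mean of the scale, and put
\[
r=\min\left\{\gamma\bar h\sqrt{\frac pk},\ \frac{\underline h}{\sqrt{2L}}\right\}.
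\]

\begin{theorem}
Suppose that $k/\nu\to\infty$. Then
\[
\frac{\|\tilde q_Y(\tau|\cdot)-q_Y(\tau|\cdot)\|}{q(\tau)}=r+o_P\{(r^2p/k)^{1/4}\}=o_P(1)
\]
and
\[
\frac{\sqrt p}{r\,q(\tau)}(\tilde b_j-b_j)\toD N(0,I_K).
\]
\end{theorem}

The first term in $r$ gives the standard deviation $\gamma\bar hq(\tau)/\sqrt k$ of the fixed-dimensional theory (Chernozhukov 2005).
It applies when $k\ge C_*pL$, where $C_*=2(\gamma\bar h/\underline h)^2$.
For smaller $k$ the standard deviation is $\underline hq(\tau)/\sqrt{2pL}$, which is smaller than the classical value.
In that range, estimating the other additive components gives a more precise $\tilde b_j$ than knowing them.
The theorem includes sequences with $k/p\to0$, for which the number of tail observations per coefficient tends to zero.

\subsection{Estimation of extreme order quantiles}

We now take $k=O(\nu)$. This includes the classical extreme order and also $k\to0$.

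The role of $\nu$ can be seen informally as follows.
Suppose that the fit lies at least $\theta$ above $f$, apart from the error in the $b_j$.
The nonextreme observations then allow that error to have length $\theta/\sqrt{2L}$.
The design vectors of the largest observations are nearly orthogonal and have length about $\sqrt p$.
Hence their fitted values can be moved by any vector of length $\theta\sqrt\nu$, which is enough to absorb about $\nu$ exceedances of size $\theta$.

To describe the limit, define the measure $\Pi$ on $\mathcal T\times(0,\infty)$ by
\[
\Pi\{dt\times(v,\infty)\}=\{h(t)/v\}^{1/\gamma}P(T\in dt),
\]
and let $\|\cdot\|_\Pi$ be the norm of $L^2(\Pi)$.
For $c\in[0,\infty)$, $\mu>0$ and $g\in\mathcal G$ with $\min g>0$, let
\[
\omega(t,v)=\min\{(v-g(t))_+/\mu,\ 1/c\},\qquad 1/0=\infty.
\]
Consider the following conditions on $(g,\mu)$:
\begin{equation}
\begin{gathered}
\mu\|\omega\|_\Pi=\min g,\\
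Ea-\int a\,\omega\,d\Pi\ \ge\ \|\omega\|_\Pi\min a\quad\mbox{for all }a\in\mathcal G,\mbox{ with equality for }a=g.
\end{gathered}\label{system}
\end{equation}

\begin{theorem}
Suppose that $k/\nu\to c$, where either $0<c<\infty$, or $c=0$ and $\gamma<1/2$.
Then (\ref{system}) has a solution $(g_c,\mu_c)$, the function $g_c$ is unique, and
\[
\left\|\frac{\tilde q_Y(\tau|\cdot)-f}{U(n/\nu)}-g_c\right\|\toP0,\qquad
\frac{\sqrt{2pL}}{U(n/\nu)\min g_c}(\tilde b_j-b_j)\toD N(0,I_K).
\]
\end{theorem}

\noindent{\bf Remark 1.}
For $c=0$, neither the limit nor the normalization involves $\tau$.
If also $h\equiv1$, then (\ref{system}) is solved by the constant $g_0=C_\gamma^\gamma$, where $C_\gamma=2\gamma^2/\{(1-\gamma)(1-2\gamma)\}$.
Indeed $\|(v-g_0)_+\|_\Pi^2=C_\gamma g_0^{2-1/\gamma}=g_0^2$, and $\mu$ can be chosen so that $\int\omega\,d\Pi+\|\omega\|_\Pi=1$.
Thus every regression quantile with $k=o(\nu)$ estimates the conditional quantile of level
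\[
1-\frac{(1-\gamma)(1-2\gamma)}{4\gamma^2}\,\frac{p}{n\log(n/p)}.
\]
For $t_5$ errors this level is $1-3p/(nL)$.

\medskip
It remains to treat $k/\nu\to0$ with $\gamma\ge1/2$.
Put $W=\{h(T)Z\}_+$ and $U_h(t)=\{E[h(T)^{1/\gamma}]\}^\gamma U(t)$.
Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. Let $X_1',X_2',\ldots$ be i.i.d.\ copies of $X_{11}$, independent of that process.
For $\gamma>1/2$ and $\kappa>0$, let $M_\kappa$ be the unique solution of
\[
\sum_{l\ge1}\min(\Gamma_l^{-\gamma}/M_\kappa,1)^2=\kappa.
\]
Let $M_0=\infty$, and put $\Theta_l=\min(\Gamma_l^{-\gamma},M_\kappa)$.

\begin{theorem}
Suppose that $\gamma\ge1/2$ and $k/\nu\to0$. In both cases below,
\[
\left\|\frac{\tilde q_Y(\tau|\cdot)-f}{\theta_n}-1\right\|\toP0.
\]
\begin{enumerate}
\item[(i)] Let $\gamma=1/2$ or $k^2/\nu\to\infty$. Then $\theta_n$ is the solution of
\begin{equation}
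nE\big[\min\{(W/\theta_n-1)_+,\ \nu/k,\ \sqrt\nu\}^2\big]=\nu, \label{theta}
\end{equation}
and $\sqrt{2pL}\,(\tilde b_j-b_j)/\theta_n\toD N(0,I_K)$. If $\gamma>1/2$, then
\[
\theta_n\sim\left(\frac{2\gamma}{2\gamma-1}\right)^\gamma\frac k\nu\,U_h\left(\frac{n\nu}{k^2}\right).
\]
\item[(ii)] Let $\gamma>1/2$ and $k^2/\nu\to\kappa\in[0,\infty)$. Then $\theta_n$ is random, and
\[
\frac1{U_h(n)}\Big(\sqrt\nu\,\theta_n,\ p(\tilde b_j-b_j)\Big)\toD\Big(\Big\{\sum_l\Theta_l^2\Big\}^{1/2},\ \sum_l\Theta_l\phi(X_l')\Big).
\]
The second limit is not normal. For $\kappa\le1$ it is stable with index $1/\gamma$.
\end{enumerate}
\end{theorem}

In Theorem 3 the fit loses the shape of $h$ altogether, since $\tilde q_Y-f$ is asymptotically constant.
The three theorems together give the boundary of consistency for $\gamma\le1/2$, a range that contains all errors with finite variance.

\begin{corollary}
Let $\gamma\le1/2$. Then $\|\tilde q_Y(\tau|\cdot)-q_Y(\tau|\cdot)\|/q(\tau)\toP0$ if and only if
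\[
\frac{n(1-\tau)\log(n/p)}{p}\to\infty.
\]
\end{corollary}

\subsection{Estimation of the extreme value index}

Wang et al.\ (2012) and Yoshida (2021a) extrapolate with a Hill-type estimator computed from high regression quantiles and pooled over the design points.
Single fitted values may be negative, so we pool before taking logarithms:
\[
\bar q(l)=\frac1n\sum_{i=1}^n\tilde q_Y(1-l/n\,|\,T_i,X_i),\qquad
\hat\gamma=\frac1m\sum_{l=1}^m\log\frac{\bar q(l)}{\bar q(m)}.
\]

\begin{corollary}
Suppose that $\gamma<1/2$, $E|f|=O(1)$, $m\to\infty$ and $m/n\to0$.
If $m/\nu\to\infty$, then $\hat\gamma\toP\gamma$. If $m/\nu\to0$, then $\hat\gamma\toP0$.
\end{corollary}

Both papers use $m$ of order $n^{1/3}$ for their low-dimensional designs.
With that choice, a heavy tail is reported as a light one as soon as $p/(n^{1/3}\log n)\to\infty$.
The anchor level of an extrapolation should therefore be compared with $\nu$.

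\section{Conclusion}

We have located the boundary between the intermediate and the extreme order for quantile regression with many covariates.
The classical variance holds down to $k=C_*p\log(n/p)$, and consistency holds while $k\gg p/\log(n/p)$.
Normality of the location coefficients never ends if $\gamma\le1/2$, and it ends at $k\asymp\{p/\log(n/p)\}^{1/2}$ otherwise.

Several questions remain.
First, the knots are fixed, there is no roughness penalty, and the covariates are independent.
Some condition on the design is essential. With one covariate and a piecewise constant fit on $p$ cells of equal probability, the estimator is a sample quantile in each cell, and consistency requires $k/p\to\infty$.
Second, we obtained limit laws for the $\tilde b_j$, but only the first-order limit of the component that carries the scale.
Third, the first two thresholds differ by logarithmic factors, so convergence may be slow.
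We have not studied finite samples, and a numerical rule would need second-order terms.

\section*{Appendix}

\subsection*{Appendix A: Technical lemmas}

We write $|\cdot|$ for the Euclidean norm and ``w.h.p.''\ for ``with probability tending to one''.
Positive constants such as $C$, $C_\eta$, $c_0$ and $c_\eta$ do not depend on $n$.
Let $\mathcal F$ be the $\sigma$-field generated by $(T_i,Z_i)_{i\le n}$.
Let $\Phi$ be the $n\times p$ matrix with rows $\Phi_i=(\phi(X_{i1})^\top,\ldots,\phi(X_{id})^\top)$. It is independent of $\mathcal F$.

We identify $s\in\mathcal S$ with $(g,\beta)\in\mathcal G\times\mathbb R^p$ and write $s_i=g(T_i)+(\Phi\beta)_i$. Then $\|s\|^2=\|g\|^2+|\beta|^2$, and on $\mathcal G$ this norm is equivalent to the supremum norm.
By Hoeffding's inequality, $s(T,X)/\|s\|$ is sub-Gaussian uniformly in $s$.
In particular $Es^4\le C\|s\|^4$, and w.h.p.\ the design matrix has full rank (Vershynin 2012, Theorem 5.39), so that the estimator is uniquely defined.
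Expanding in an orthonormal basis gives
\begin{equation}
\sup_{\|s\|\le1}\Big|\frac1n\sum_is_i-Es\Big|=O_P(\sqrt{p/n})=o_P(1). \label{mean}
\end{equation}

For an $\mathcal F$-measurable normalization $a_n>0$, put $V_i=h(T_i)Z_i/a_n$ and $\hat s=(\hat g,\hat\beta)=(\tilde q_Y-f)/a_n$.
Since $\rho_\tau(u)=u_+-(1-\tau)u$, the function $\hat s$ minimizes
\[
Q(s)=\frac1k\sum_i(V_i-s_i)_++\frac1n\sum_is_i.
\]
Adding a small constant to $\hat s$ shows that $V_i>\hat s_i$ for at most $k$ indices.

Let $J=\lceil L^3\rceil$. By B4, $J\log d=o(\nu)$.
For $\beta\in\mathbb R^p$, the sparse part $\beta^S$ keeps the $J$ blocks $\beta_j$ of largest norm and sets the others to zero. The diffuse part is $\beta^D=\beta-\beta^S$.
For $v\in\mathbb R^n$ put
\[
\xi_i(v)=p^{-1/2}\sum_{l\ne i}v_l\langle\Phi_i,\Phi_l\rangle.
\]

\begin{lemma}
Parts (a) and (b) hold uniformly over nonrandom $v,v'$ with $|v|,|v'|\le1$.
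\begin{enumerate}
\item[(a)] We have $p^{-1}\langle\Phi^\top v,\Phi^\top v'\rangle=\langle v,v'\rangle+o_P(1)$ and $\max_i\big|p^{-1}|\Phi_i|^2-1\big|=o_P(1)$. Moreover
\[
E\sup_{|\beta|\le1}|\langle\Phi^\top v,\beta^S\rangle|=o(\sqrt\nu).
\]
\item[(b)] We have $E\xi_i(v)^2\le1$ and $E\xi_i(v)^4\le C$. For fixed $A>1$,
\[
E\big[\xi_i(v)^2I\{|\xi_i(v)|>A\sqrt{2L}\}\big]=O(Le^{-A^2L}).
\]
\item[(c)] W.h.p., for every $z\in\mathbb R^n$ there is a $\beta$ with $|\beta|\le C|z|/\sqrt p$ and $\max_i|(\Phi\beta)_i-z_i|\le C|z|/\sqrt\nu$.
\end{enumerate}
\end{lemma}

We apply (a) and (b) conditionally to vectors that are independent of $\Phi$.

\begin{proof}
(a) The $d$ blocks $\sum_iv_i\phi(X_{ij})$ of $\Phi^\top v$ are i.i.d., centered and uniformly sub-Gaussian.
The inner product of the corresponding blocks for $v$ and $v'$ has mean $K\langle v,v'\rangle$.
The first claim follows from Chebyshev's inequality, and the second from Hoeffding's inequality and B4.
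The supremum is at most $\sqrt J$ times the largest block norm, whose mean is $O(\sqrt{\log d})$.

(b) The variable $\sqrt p\,\xi_i(v)$ is a sum of $d$ i.i.d., centered, uniformly sub-Gaussian terms with variance at most $K$.
This gives the moment bounds, and also $Ee^{x\xi_i}\le\exp(x^2/2+C|x|^3/\sqrt p)$ for $|x|\le\sqrt p$.
Take $x=A\sqrt{2L}$, so that $x^3/\sqrt p\to0$. Then apply $y^2I(y>x)\le x^2e^{x(y-x)}$, which holds for $x\ge\sqrt2$, to $y=\pm\xi_i$.

(c) This is the dual form of an inequality going back to Kashin (1977). We use the net argument of Baraniuk et al.\ (2008).
For a unit vector $v$, Bernstein's inequality over the blocks gives $P(\,||\Phi^\top v|^2-p|>p/4)\le2e^{-p/C}$.
Let $m=\lceil c_1\nu\rceil$. Take a $1/4$-net of the unit sphere of each $m$-dimensional coordinate subspace. Together these nets have at most $(9en/m)^m\le e^{2c_1p}$ points for large $n$.
Hence, for small $c_1$, w.h.p.
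\[
\sqrt p\,|v|/2\le|\Phi^\top v|\le2\sqrt p\,|v|\quad\mbox{for all $v$ with at most $m$ nonzero entries.}
\]
Split any $w\in\mathbb R^n$ into pieces $w^{(0)},w^{(1)},\ldots$ of $m$ entries each, in decreasing order of magnitude.
Then $\sum_{l\ge1}|w^{(l)}|\le m^{-1/2}\sum_i|w_i|$. Applying the lower bound to $w^{(0)}$ and the upper bound to the other pieces, we obtain
\[
|w|\le2p^{-1/2}|\Phi^\top w|+5m^{-1/2}\sum_i|w_i|.
\]
The right side is the support function of the compact convex set
\[
\{\Phi\beta+y:\ |\beta|\le2p^{-1/2},\ \max_i|y_i|\le5m^{-1/2}\}.
\]
This set therefore contains the unit ball.
\end{proof}

The next lemma is the constraint imposed by the nonextreme observations.

\begin{lemma}
There is a constant $c_0>0$ such that, if $k=O(pL)$, then
\[
\sqrt{2L}\,|\hat\beta^D|+c_0|\hat\beta^S|\le\min\hat g+o_P(1)\|\hat s\|.
\]
\end{lemma}

\begin{proof}
The events $H_s=\{s(T,X)\le0,\ Z>0\}$, $s\in\mathcal S$, form a class of VC dimension $O(p)$. Its shatter coefficient satisfies $\log S(2n)\le CpL$.
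Let $P_n$ be the empirical measure. Vapnik's relative deviation inequality (Anthony and Shawe-Taylor 1993) states that
\[
P\Big\{\sup_s\frac{P(H_s)-P_n(H_s)}{\sqrt{P(H_s)}}>x\Big\}\le4S(2n)e^{-nx^2/4}.
\]
So w.h.p.\ $P(H_s)\le2P_n(H_s)+CpL/n$ for all $s$.
Since $P_n(H_{\hat s})\le k/n$ and $P(Z>0)>0$, w.h.p.\ the function $s=\hat s$ satisfies
\begin{equation}
P\{s(T,X)\le0\}\le CLe^{-L}. \label{negative}
\end{equation}

Fix $\eta\in(0,1/2)$ and take any $s=(g,\beta)$ with $\|s\|=1$ that satisfies (\ref{negative}).
Write $s(T,X)=g(T)+N^S+N^D$, where $N^S$ and $N^D$ correspond to $\beta^S$ and $\beta^D$. The three terms are independent.
By equicontinuity and compactness of the support, $P\{g(T)\le\min g+\eta\}\ge c_\eta$.
A centered variable $N$ with $EN^4\le C(EN^2)^2$ has $EN_-=E|N|/2\ge(EN^2)^{1/2}/C'$.
The Paley--Zygmund inequality for $N_-$ therefore gives
\[
P(N^S\le-c_0|\beta^S|)\ge c_0,\qquad P(N^D\le0)\ge c_0.
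\]
We claim that for large $n$, uniformly in $s$,
\begin{equation}
P\{N^D\le\eta-(1-\eta)\sqrt{2L}\,|\beta^D|\}\ge e^{-(1-\eta)L}. \label{moderate}
\end{equation}
This is clear if $\sqrt{2L}|\beta^D|\le\eta$.
Otherwise, since each block of $\beta^D$ has norm at most $J^{-1/2}$, the summands of $N^D/|\beta^D|$ are bounded by $C_\eta/L$.
We use Kolmogorov's converse exponential inequality (Ledoux and Talagrand 1991, Lemma 8.1).
It states that a sum of independent centered variables bounded by $a$, with total variance one, exceeds $x$ with probability at least $e^{-(1+\eta)x^2/2}$, provided that $x$ is large and $ax$ is small in terms of $\eta$.
Taking $x=(1-\eta)\sqrt{2L}$ proves (\ref{moderate}).

The product of the three lower bounds exceeds $CLe^{-L}$ for large $n$. Hence (\ref{negative}) forces
\[
\min g+2\eta-c_0|\beta^S|-(1-\eta)\sqrt{2L}\,|\beta^D|>0.
\]
In particular $\sqrt{2L}|\beta^D|\le C$, and so $\sqrt{2L}|\beta^D|+c_0|\beta^S|\le\min g+C\eta$.
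The lemma follows by homogeneity, since $\eta$ is arbitrary.
\end{proof}

\begin{lemma}
Let $v$ be $\mathcal F$-measurable and let $\epsilon_n>0$ be nonrandom. If $|\hat\beta^D-\Phi^\top v|=o_P(\epsilon_n)$, then
\[
\hat\beta_j=\sum_iv_i\phi(X_{ij})+o_P(\epsilon_n/\sqrt p).
\]
\end{lemma}

\begin{proof}
Fix $\eta>0$. The number of blocks of $\hat\beta-\Phi^\top v$ with norm above $\eta\epsilon_n/\sqrt p$ is at most
\[
J+p|\hat\beta^D-\Phi^\top v|^2/(\eta\epsilon_n)^2=o_P(d).
\]
So the expected fraction of such blocks tends to zero.
On the event of full rank, $\hat s$ does not depend on $f$, and permuting the covariates permutes the blocks of $\hat\beta$.
By B2, all blocks therefore have the same probability of being counted.
\end{proof}

The next lemma is the main step for $k=O(\nu)$. The weights $w_i$ in it approximate the dual solution of (\ref{est}) at the largest observations.

\begin{lemma}
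Let $k=O(\nu)$. Fix $g^*\in\mathcal G$ with $\theta^*=\min g^*>0$, a constant $\lambda>0$ and a linear functional $\ell$ on $\mathcal G$.
For a nonrandom $\mu>0$, which may depend on $n$, put
\[
e_i=\min\{(V_i-g^*(T_i))_+,\ \mu\},\qquad w_i=e_i/\mu.
\]
Assume the following.
\begin{enumerate}
\item[(i)] For every $\eta>0$, $\#\{i:V_i>\eta\}=O_P(\nu)$.
\item[(ii)] In probability, $|e|/\sqrt\nu\to\theta^*$, $\sqrt\nu|w|/k\to\lambda$ and $k^{-1}\sum_iw_ig(T_i)\to\ell(g)$ for all $g\in\mathcal G$.
\item[(iii)] The function $\Lambda(g)=Eg-\ell(g)-\lambda\min g$ is nonnegative on $\mathcal G$, and $\Lambda(g^*)=0$.
\end{enumerate}
Let $N=1+\|\hat g\|$ and $\hat\theta=\min\hat g$. Then $\Lambda(\hat g)=o_P(N)$.
If the $\chi_i$ are $\mathcal F$-measurable, uniformly bounded, and zero whenever $w_i>1/2$, then
\begin{equation}
\frac1k\sum_iw_i\chi_i\Big\{\Big(1-\frac{\hat\theta}{\theta^*}\Big)e_i-(\hat g-g^*)(T_i)\Big\}=o_P(N). \label{test}
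\end{equation}
If in addition $\|\hat g-g^*\|=o_P(N)$, then $\|\hat s-g^*\|=o_P(1)$ and
\begin{equation}
p\hat\beta_j=\sum_ie_i\phi(X_{ij})+o_P(\sqrt\nu). \label{bahadur}
\end{equation}
\end{lemma}

\begin{proof}
{\it Step 1: an upper bound for the minimum.}
Fix $\eta>0$. Let $y_i=\min\{V_i-g^*(T_i),\mu\}$, so that $y_i\le e_i$. Let $\beta^0=\Phi^\top e/p$ and $\xi_i=\xi_i(e/|e|)$. Then
\[
(\Phi\beta^0)_i=e_i\frac{|\Phi_i|^2}{p}+\frac{|e|}{\sqrt p}\,\xi_i,\qquad\mbox{and w.h.p.}\quad\frac{|e|}{\sqrt p}\le\frac{\theta^*+\eta}{\sqrt{2L}}.
\]
Put $z_i=\{y_i-(\Phi\beta^0)_i-3\eta\}_+$. By (i) and Lemma 1(a,b),
\[
\sum_{V_i>\eta}z_i^2=o_P(|e|^2)+O_P(\nu/L)=o_P(\nu).
\]
If $V_i\le\eta$, then $y_i\le\eta-\theta^*$, and so $z_i\le\{(\theta^*+\eta)|\xi_i|/\sqrt{2L}-\theta^*-2\eta\}_+$.
By Lemma 1(b) with $A=(\theta^*+2\eta)/(\theta^*+\eta)$, these indices contribute $O_P(ne^{-A^2L})=O_P(pe^{-(A^2-1)L})=o_P(\nu)$ to $|z|^2$.

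Thus $|z|=o_P(\sqrt\nu)$. Lemma 1(c) gives a $\beta^1$ with $|\beta^1|=o_P(1)$ and, w.h.p., $(\Phi\beta^1)_i\ge z_i-\eta$ for all $i$.
The function $s^0=(g^*+4\eta,\beta^0+\beta^1)$ then satisfies $s^0_i\ge g^*(T_i)+y_i$ for all $i$. Consequently
\[
(V_i-s_i^0)_+\le\{V_i-g^*(T_i)-\mu\}_+=w_i\{V_i-g^*(T_i)-e_i\}.
\]
We have $|\beta^0|=o_P(1)$ and $k^{-1}\sum_iw_ie_i=|w||e|/k\toP\lambda\theta^*$. By (\ref{mean}) and (ii),
\[
Q(s^0)\le\frac1k\sum_iw_iV_i+\Lambda(g^*)+4\eta+o_P(1).
\]
Since $\Lambda(g^*)=0$ and $\eta$ is arbitrary,
\begin{equation}
Q(\hat s)-\frac1k\sum_iw_iV_i\le o_P(1). \label{upper}
\end{equation}

{\it Step 2: decomposition of the gap.}
Lemma 2 gives $\|\hat s\|=O_P(N)$ and $\sqrt{2L}|\hat\beta^D|=O_P(N)$.
Let $u=\Phi^\top w/(\sqrt p|w|)$, so that $|u|\toP1$. By Lemma 1(a) and (ii),
\[
\frac1k\langle w,\Phi\hat\beta\rangle=\lambda\sqrt{2L}\,\langle u,\hat\beta^D\rangle+o_P(N).
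\]
Hence the left side of (\ref{upper}) equals
\begin{equation}
S+\Lambda(\hat g)+\lambda\{\hat\theta-\sqrt{2L}\,\langle u,\hat\beta^D\rangle\}+o_P(N), \label{gap}
\end{equation}
where
\[
S=\frac1k\sum_i\{(V_i-\hat s_i)_+-w_i(V_i-\hat s_i)\}\ \ge\ \frac1k\sum_{w_i\le1/2}w_i|V_i-\hat s_i|.
\]
The first two terms in (\ref{gap}) are nonnegative. By Lemma 2, the third is at least $\lambda c_0|\hat\beta^S|-o_P(N)$.
Therefore all three terms, and also $|\hat\beta^S|$, are $o_P(N)$.
We now have $\sqrt{2L}\langle u,\hat\beta^D\rangle=\hat\theta+o_P(N)$ and $\sqrt{2L}|\hat\beta^D|\le\hat\theta+o_P(N)$. Expanding the square gives
\begin{equation}
|\sqrt{2L}\,\hat\beta^D-\hat\theta u|=o_P(N). \label{direction}
\end{equation}

{\it Step 3: conclusions.}
Put $v_i=w_i\chi_i$, so that $|v|\le C|w|$. By (\ref{direction}), Lemma 1(a) and (ii),
\[
\frac1k\langle v,\Phi\hat\beta\rangle=\frac{\hat\theta\sqrt\nu}{k|w|}\langle v,w\rangle+o_P(N)=\frac{\hat\theta}{\theta^*}\frac{\langle v,e\rangle}{k}+o_P(N).
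\]
Also $|k^{-1}\sum_iv_i(V_i-\hat s_i)|\le CS$, and $V_i-g^*(T_i)=e_i$ whenever $v_i\ne0$. This proves (\ref{test}).

If $\|\hat g-g^*\|=o_P(N)$, then $N=O_P(1)$ and $\hat\theta\toP\theta^*$. So $\|\hat s-g^*\|=o_P(1)$, and (\ref{direction}) becomes $|\hat\beta^D-\Phi^\top e/p|=o_P(L^{-1/2})$.
Lemma 3 gives (\ref{bahadur}).
\end{proof}

\begin{lemma}
If $c>0$, or if $c=0$ and $\gamma<1/2$, then (\ref{system}) has a solution.
\end{lemma}

\begin{proof}
For $(g,e)\in\mathcal G\times L^2(\Pi)$ and $c>0$, let
\[
\Psi(g,e)=Eg+\frac1c\int\{(v-g-e)_+-(v-1)_+\}\,d\Pi.
\]
For $c=0$, let $\Psi(g,e)=Eg$ if $g+e\ge v$ almost everywhere, and $\Psi(g,e)=\infty$ otherwise.
We minimize $\Psi$ subject to $\|e\|_\Pi\le\min g$.

For every $A\ge1$, the integrand is at least $-(|g|+|e|)I(v>A)-A\,I(v>1)$.
Hence $\Psi$ takes values in $(-\infty,\infty]$. It is convex, and it is lower semicontinuous by Fatou's lemma.
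Taking $A$ large shows that $\Psi\ge Eg/2-C$ on the constraint set, where $g\ge0$ and $\|e\|_\Pi\le Eg$. These properties are immediate for $c=0$.
There is a strictly feasible point with $\Psi<\infty$: take $(1,0)$ if $c>0$, and $(A,(v-A)_+)$ with large $A$ if $c=0$.
By weak compactness a minimizer $(g,e)$ exists.
By the Lagrange multiplier theorem for convex programs (Luenberger 1969, Section 8.3), there is a $\lambda\ge0$ such that $(g,e)$ minimizes $\Psi+\lambda(\|e\|_\Pi-\min g)$ without constraint, and the added term vanishes at $(g,e)$.

We have $\theta=\min g>0$. Otherwise $e=0$, which gives $\Psi=\infty$ for $c=0$.
For $c>0$, pointwise minimization shows that $c^{-\gamma}h$ is the unique minimizer of $\Psi(\cdot,0)$, and its minimum is positive.
We also have $\lambda>0$, because $(g-\theta/2,\ e_++(\theta/2)I(v>\theta/2))$ has a smaller value of $\Psi$.
So $\|e\|_\Pi=\theta$.

Put $\mu=\theta/\lambda$. We have $\lambda\|e'\|_\Pi\le\|e'\|_\Pi^2/(2\mu)+\lambda\theta/2$, with equality at $e'=e$. Therefore $(g,e)$ also minimizes
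\[
\Psi(g',e')+\|e'\|_\Pi^2/(2\mu)-\lambda\min g'.
\]
Pointwise minimization in $e'$ gives $e=\mu\omega$, so $\|\omega\|_\Pi=\lambda$ and $\mu\|\omega\|_\Pi=\min g$.
After this minimization, the sum of the first two terms is a function of $g'$. By dominated convergence its derivative at $g$ is $a\mapsto Ea-\int a\omega\,d\Pi$.
Taking $g'=g+xa$ with $x\downarrow0$, and using $\min g'\ge\min g+x\min a$, gives the inequality in (\ref{system}).
Taking $g'=(1+x)g$ with $x$ of both signs gives the equality.
\end{proof}

\subsection*{Appendix B: Proof of theorems}

\begin{proof}[Proof of Theorem 1]
Take $a_n=q(\tau)$. Put $\sigma=\sqrt{p/k}$ and $\varrho^2=\sigma r$.
Since $\varrho^2=\min\{\gamma\bar hp/k,\ \underline h\sqrt{\nu/k}\}$, we have
\begin{equation}
\varrho\to0,\qquad r\le C\varrho,\qquad\sqrt{\nu/k}\le C\varrho. \label{orders}
\end{equation}
Let $\zeta_i=V_i-h(T_i)$, $v_i=k^{-1/2}\{I(\zeta_i>0)-k/n\}$ and $u=\Phi^\top v/\sqrt p$. Then $|v|\toP1$ and $|u|\toP1$.
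For $\Delta=(g,\beta)\in\mathcal S$, the decomposition of Knight (1998) reads
\[
D(\Delta):=Q(h+\Delta)-Q(h)=-\frac1{\sqrt k}\sum_iv_i\Delta_i+\mathcal R(\Delta),\qquad
\mathcal R(\Delta)=\frac1k\sum_iR(\zeta_i,\Delta_i),
\]
where $R(\zeta,x)=(x-\zeta)_+I(\zeta>0)+(\zeta-x)_+I(\zeta\le0)$.
By A2, the conditional density of $\zeta_i$ given $T_i=t$ and $X_i$ is
\begin{equation}
\frac kn\,\frac{1+o(1)}{\gamma h(t)}\Big\{1+\frac y{h(t)}\Big\}^{-1-1/\gamma}, \label{density}
\end{equation}
uniformly in $t$ and $|y|\le(1-\eta)\underline h$, for each $\eta>0$.

{\it Step 1: a uniform lower bound.}
For fixed $A$, let $\mathcal D_A=\{\Delta:\|\Delta\|\le A\varrho,\ |\beta^D|\le Ar\}$.
By Chebyshev's inequality for the $g$ part, Lemma 1(a) for the sparse part, and (\ref{orders}),
\begin{equation}
\frac1{\sqrt k}\sum_iv_i\Delta_i=\sigma\langle u,\beta^D\rangle+o_P(\varrho^2)\quad\mbox{uniformly on }\mathcal D_A. \label{linear}
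\end{equation}
Let $\delta=\sqrt\varrho$, and let $\mathcal R_\delta\le\mathcal R$ be the sum restricted to $|\zeta_i|\le\delta$.
By (\ref{density}) and $E\Delta^4\le C\varrho^4$, uniformly on $\mathcal D_A$,
\[
E\mathcal R_\delta(\Delta)=\{1+o(1)\}E\Big[\frac{\Delta^2-(|\Delta|-\delta)_+^2}{2\gamma h}\Big]=E\Big[\frac{\Delta^2}{2\gamma h}\Big]+o(\varrho^2).
\]
The function $R(\zeta,\cdot)$ is 1-Lipschitz and vanishes at zero.
Let $y_i=\varepsilon_iI(|\zeta_i|\le\delta)$, where the $\varepsilon_i$ are independent random signs. Then $E|y|^2\le C\delta k$.
Symmetrization, the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) and Lemma 1(a) give
\[
E\sup_{\mathcal D_A}|\mathcal R_\delta-E\mathcal R_\delta|\le\frac4kE\sup_{\mathcal D_A}\Big|\sum_iy_i\Delta_i\Big|
\le\frac{C_A\sqrt{\delta k}}k(\sqrt p\,r+\sqrt\nu\,\varrho)=O(\sqrt\delta\varrho^2).
\]
Since $X$ and $T$ are independent, we conclude that, uniformly on $\mathcal D_A$,
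\begin{equation}
\mathcal R(\Delta)\ge E\Big[\frac{g^2}{2\gamma h}\Big]+\frac{|\beta|^2}{2\gamma\bar h}-o_P(\varrho^2). \label{quadratic}
\end{equation}
Put $\psi=r^2/(2\gamma\bar h)-\sigma r$. Combining (\ref{linear}) and (\ref{quadratic}) and completing the square yields
\begin{equation}
\begin{split}
D(\Delta)\ge{}&\psi+c_1(\|g\|^2+|\beta^S|^2)+\frac\sigma{2r}|\beta^D-ru|^2\\
&+\Big(\frac\sigma{2r}-\frac1{2\gamma\bar h}\Big)(r^2-|\beta^D|^2)-o_P(\varrho^2),
\end{split}\label{lower}
\end{equation}
where $c_1=1/(2\gamma\max h)$.

{\it Step 2: a matching upper bound.}
Fix $\eta\in(0,1/4)$ and let $\Delta^0=(0,(1-4\eta)ru)$.
Put $t_i=(1-4\eta)r\xi_i(v)$ and $\Omega_i=\{\sum_{l\ne i}v_l^2\le(1+\eta)^2\}$.
Since $|v_i|\le k^{-1/2}$ and $|\Phi_i|^2\le Cp$, we have $|\Delta_i^0-t_i|\le\epsilon:=C\varrho^2$.
Both $t_i$ and $\Omega_i$ are independent of $(T_i,Z_i)$, and w.h.p.\ all the $\Omega_i$ occur.
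We can write $t_i=r_1\xi_i(v/(1+\eta))$ with $r_1\le(1-3\eta)r$, and Lemma 1(b) applies on $\Omega_i$.

If $|t_i|\le(1-2\eta)\underline h$, we bound $R(\zeta_i,\Delta_i^0)$ by
\[
(t_i+\epsilon-\zeta_i)_+I(\zeta_i>0)+(\zeta_i-t_i+\epsilon)_+I(\zeta_i\le0).
\]
By (\ref{density}), for large $n$ the mean of this bound over $(T_i,Z_i)$ is at most
\[
\frac kn\Big[\frac{1+\eta}{2\gamma\bar h}\{(|t_i|+\epsilon)^2+\epsilon^2\}+C_\eta(|t_i|+\epsilon)^3\Big].
\]
If $|t_i|>(1-2\eta)\underline h$, we use $R(\zeta_i,\Delta_i^0)\le|\Delta_i^0|\le Ct_i^2$.
Since $r\le\underline h/\sqrt{2L}$, this case requires $|\xi_i(v/(1+\eta))|>A_1\sqrt{2L}$, where $A_1=(1-2\eta)/(1-3\eta)>1$.
Its total contribution to the mean below is therefore
\[
O\{(n/k)r^2Le^{-A_1^2L}\}=O\{\varrho^4Le^{-(A_1^2-1)L}\}=o(\varrho^2).
\]
Altogether,
\[
E\Big[\frac1k\sum_iR(\zeta_i,\Delta_i^0)I(\Omega_i)\Big]\le\frac{r^2}{2\gamma\bar h}+o(\varrho^2).
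\]

These conclusions persist if $\eta=\eta_n\to0$ slowly enough.
By (\ref{quadratic}), the nonnegative variable in brackets is then at least $r^2/(2\gamma\bar h)-o_P(\varrho^2)$.
Its shortfall below $r^2/(2\gamma\bar h)$ thus has mean $o(\varrho^2)$, and by the last display so does its excess.
It follows that $\mathcal R(\Delta^0)=r^2/(2\gamma\bar h)+o_P(\varrho^2)$. Hence
\begin{equation}
\min D\le D(\Delta^0)=-(1-4\eta_n)\sigma r|u|^2+\mathcal R(\Delta^0)=\psi+o_P(\varrho^2). \label{candidate}
\end{equation}

{\it Step 3: localization.}
Let $\hat\Delta=\hat s-h$. For a constant $A_0$, let $\check\Delta=(\check g,\check\beta)=\min(1,A_0\varrho/\|\hat\Delta\|)\hat\Delta$.
By convexity $D(\check\Delta)\le0$.
We treat separately the values of $n$ with $r=\gamma\bar h\sigma$ and the remaining ones.

In the first case $\varrho\asymp r$, so $\check\Delta\in\mathcal D_A$ for some $A$. The product in the second line of (\ref{lower}) is zero.

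In the second case $r=\underline h/\sqrt{2L}$ and $k\le C_*pL$.
Lemma 2 gives $\sqrt{2L}|\hat\beta^D|\le\underline h+o_P(1)+O_P(1)\|\hat\Delta\|$, and therefore $|\check\beta^D|\le r\{1+o_P(1)\}$.
So w.h.p.\ $\check\Delta\in\mathcal D_A$ for some $A$.
The first factor of the product lies in $[0,\sigma/(2r)]$, so the product is at least $-o_P(\varrho^2)$.

In both cases, (\ref{lower}) and $\psi\ge-\varrho^2$ show that w.h.p.\ $\|\check\Delta\|\le C\varrho$, with $C$ independent of $A_0$.
Choosing $A_0>C$ gives $\check\Delta=\hat\Delta$ w.h.p. Comparing (\ref{lower}) with (\ref{candidate}), we obtain
\[
\|\hat g-h\|+|\hat\beta^S|=o_P(\varrho),\qquad|\hat\beta^D-ru|=o_P(r).
\]
This proves the first assertion.
By Lemma 3, $\sqrt p\,\hat\beta_j/r=\sum_iv_i\phi(X_{ij})+o_P(1)$.
Since $\max_i|v_i|\to0$ and $|v|\toP1$, the second assertion follows from the Lindeberg theorem, applied conditionally on $\mathcal F$.
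\end{proof}

\begin{proof}[Proof of Theorem 2]
Take $a_n=U(n/\nu)$. Then $(n/\nu)P(V_i>v\,|\,T_i=t)\to\{h(t)/v\}^{1/\gamma}$ uniformly in $t$. By Chebyshev's inequality,
\begin{equation}
\frac1\nu\sum_i\varphi(T_i,V_i)\toP\int\varphi\,d\Pi \label{lln}
\end{equation}
for every bounded, $\Pi$-almost everywhere continuous $\varphi$ that vanishes for $v\le\eta$, for some $\eta>0$.
If $\gamma<1/2$, Karamata's theorem gives
\begin{equation}
\lim_{A\to\infty}\limsup_n\frac n\nu E[V_i^2I(V_i>A)]=0, \label{ui}
\end{equation}
so that (\ref{lln}) extends to $\varphi=O(v^2)$.

Let $(g_c,\mu_c)$ be any solution of (\ref{system}); one exists by Lemma 5. We apply Lemma 4 with
\[
g^*=g_c,\qquad\mu=\mu_c\nu/k,\qquad\lambda=\|\omega\|_\Pi,\qquad\ell(a)=\int a\omega\,d\Pi.
\]
Here $e_i=\mu_c\min\{(V_i-g_c(T_i))_+/\mu_c,\ \nu/k\}$ and $w_i/k=e_i/(\mu_c\nu)$.
Since $e_i$ is monotone in $\nu/k$, assumptions (i) and (ii) follow from (\ref{lln}) and the first line of (\ref{system}).
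Assumption (iii) is the second line.

Let $B=\{(t,v):0<v-g_c(t)<\delta\}$, with $\delta>0$ so small that $\mu\ge2\delta$ for large $n$.
Consider the function $v-g_c(t)$ together with a basis of $\mathcal G$.
Their Gram matrix with respect to $\omega I_B\,d\Pi$ is positive definite.
In (\ref{test}), take for $\chi_i$ each of these functions multiplied by $I_B$ and evaluated at $(T_i,V_i)$.
This gives a linear system for $1-\hat\theta/\theta^*$ and the coefficients of $g_c-\hat g$. Its right side is $o_P(N)$, and by (\ref{lln}) its matrix converges in probability to the Gram matrix.
Hence $\|\hat g-g_c\|=o_P(N)$.

Lemma 4 now gives $\|\hat s-g_c\|\toP0$, which also shows that $g_c$ is unique.
Finally, $\max_ie_i=o_P(\sqrt\nu)$: for $c>0$ the $e_i$ are bounded, and for $c=0$ we use (\ref{ui}).
Normality follows from (\ref{bahadur}), the conditional Lindeberg theorem and $p/\sqrt\nu=\sqrt{2pL}$.
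\end{proof}

\begin{proof}[Proof of Theorem 3]
We use Lemma 4 with $a_n=\theta_n$, $g^*=1$, $\mu=\nu/k$, $\lambda=1$ and $\ell=0$. Thus $w_i/k=e_i/\nu$ and $\Lambda(g)=Eg-\min g$.
We verify below that, for every $\eta>0$,
\begin{equation}
\#\{i:V_i>\eta\}=o_P(\nu),\qquad\frac{|e|^2}\nu\toP1,\qquad\Big(\frac1\nu\sum_{w_i\le1/2}e_i^2\Big)^{-1}=O_P(1). \label{three}
\end{equation}
Given (\ref{three}), the Cauchy--Schwarz inequality yields $k^{-1}\sum_iw_i=\nu^{-1}\sum_ie_i=o_P(1)$, so the assumptions of Lemma 4 hold.
Taking $\chi_i=I(w_i\le1/2)$ in (\ref{test}) gives $\hat\theta=1+o_P(N)$.
Since $E|\hat g-\hat\theta|=\Lambda(\hat g)=o_P(N)$, we get $\|\hat g-1\|=o_P(N)$.
Therefore $\|\hat s-1\|\toP0$ and (\ref{bahadur}) holds.

{\it Case (i).}
Put $\bar\mu=\min(\nu/k,\sqrt\nu)$, which tends to infinity, and $e_i'=\min\{(V_i-1)_+,\bar\mu\}$.
The left side of (\ref{theta}) is continuous and strictly decreasing in $\theta_n$, from $n\bar\mu^2P(W>0)$ to zero.
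So $\theta_n$ is well defined for large $n$, and $\theta_n\to\infty$ because $\nu/n\to0$. Equation (\ref{theta}) reads
\begin{equation}
n\int_0^{\bar\mu}2yP(V_i>1+y)\,dy=\nu. \label{integral}
\end{equation}
Since $\int_0^\infty y(1+y)^{-1/\gamma}dy=\infty$, regular variation and Fatou's lemma give $nP(V_i>\eta)=o(\nu)$. This is the first claim in (\ref{three}).

Next substitute $y=x\bar\mu$ in (\ref{integral}). We obtain
\[
\frac{\nu}{n\bar\mu^2P(V_i>\bar\mu)}\to\int_0^12x^{1-1/\gamma}dx,
\]
by Potter's bounds and dominated convergence if $\gamma>1/2$, and by Fatou's lemma if $\gamma=1/2$.
That is, $n\bar\mu^2P(V_i>\bar\mu)/\nu\to1-1/(2\gamma)$.
For $\gamma>1/2$ we have $\bar\mu=\nu/k$ eventually, and inversion gives the stated form of $\theta_n$.
In both cases, subtracting the contribution of $e_i'>x\bar\mu$ from (\ref{integral}) gives
\begin{equation}
\frac n\nu E[e_i'^2I(e_i'\le x\bar\mu)]\to\frac{x^{2-1/\gamma}}{2\gamma},\qquad0<x<1. \label{share}
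\end{equation}

It follows that $(n/\nu)E[e_i'^2I(e_i'>\eta\sqrt\nu)]\to0$ for every $\eta>0$.
For $\gamma=1/2$ this is because the limit in (\ref{share}) is 1, and for $\gamma>1/2$ it is because $\bar\mu=o(\sqrt\nu)$.
This Lindeberg condition implies $\max_ie_i'=o_P(\sqrt\nu)$, so that $e=e'$ w.h.p.
It also implies the weak law of large numbers for $\nu^{-1}\sum_ie_i'^2$ and for $\nu^{-1}\sum_ie_i'^2I(e_i'\le\bar\mu/2)$.
This proves (\ref{three}). Normality follows from (\ref{bahadur}) as before.

{\it Case (ii).}
Let $W_i=\{h(T_i)Z_i\}_+$. Let $\hat M$ be the largest solution of $\sum_i\min(W_i/\hat M,1)^2=k^2/\nu$, which exists w.h.p. Put $\theta_n=k\hat M/\nu$. Then
\[
\bar e_i:=\min\{(V_i)_+,\mu\}=\min(W_i,\hat M)/\theta_n,\qquad|\bar e|^2=\nu.
\]
We have $nP\{W>xU_h(n)\}\to x^{-1/\gamma}$, and by Karamata's theorem
\[
nE[W^2I\{W\le xU_h(n)\}]/U_h(n)^2\to x^{2-1/\gamma}/(2\gamma-1).
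\]
The first relation gives the Poisson limit of the largest order statistics, and the second, with small $x$, controls the remaining ones.
So the decreasing rearrangement of $(W_i/U_h(n))$, padded with zeros, converges in law in $\ell_2$ to $(\Gamma_l^{-\gamma})$.
For a sequence with infinitely many positive terms, the equation for the truncation level is continuous and strictly monotone.
By continuous mapping, jointly, $\hat M/U_h(n)\toD M_\kappa$ in $(0,\infty]$ and the rearrangement of $(\min(W_i,\hat M)/U_h(n))$ converges in law in $\ell_2$ to $(\Theta_l)$.
In particular $\sqrt\nu\,\theta_n/U_h(n)\toD(\sum_l\Theta_l^2)^{1/2}>0$, and so $\theta_n/U_h(n)\toP0$.

The convergence in $\ell_2$ now shows that
\[
\frac1\nu\sum_i\min\{(V_i)_+,1\}^2=\frac{\sum_i\min(W_i,\theta_n)^2}{\nu\theta_n^2}\toP0,
\]
and that $\nu^{-1}\sum_i\bar e_i^2I(W_i\le\hat M/2)$ is bounded away from zero in probability.
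Since $0\le\bar e_i-e_i\le\min\{(V_i)_+,1\}$, we obtain $|\bar e-e|=o_P(\sqrt\nu)$ and (\ref{three}). By (\ref{bahadur}),
\[
p(\tilde b_j-b_j)=\sum_i\min(W_i,\hat M)\phi(X_{ij})+o_P\{U_h(n)\}.
\]
The $\phi(X_{ij})$ are i.i.d., centered and independent of $\mathcal F$, so convergence of the coefficients in $\ell_2$ gives the joint limit.

Given the Poisson process, the second limit has covariance $(\sum_l\Theta_l^2)I_K$.
For any integer $l>\kappa$ we have $\Theta_l=\Gamma_l^{-\gamma}$, which does not have all moments.
By Jensen's inequality neither does the limit, so it is not normal.
If $\kappa\le1$, then $M_\kappa>\Gamma_1^{-\gamma}$. The limit is then the series $\sum_l\Gamma_l^{-\gamma}\phi(X_l')$, which is stable with index $1/\gamma$ (LePage et al.\ 1981).
\end{proof}

\begin{proof}[Proof of Corollary 1]
Sufficiency is Theorem 1. For necessity, pass to a subsequence with $k/\nu\to c<\infty$.

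Let $c=0$. If $\gamma<1/2$, then $U(n/\nu)=o\{q(\tau)\}$.
If $\gamma=1/2$, replace $\theta_n$ by $\eta q(\tau)$ in (\ref{integral}). By Potter's bounds the left side is then $O(k\sqrt{\nu/k})=o(\nu)$, so $\theta_n=o\{q(\tau)\}$.
In both cases the relative error tends to $\|h\|>0$.

Let $c>0$. Since $q(\tau)/U(n/\nu)\to c^{-\gamma}$, consistency would force $g=g_c=c^{-\gamma}h$.
By (\ref{system}), $Eg=\int\omega(g+\mu_c\omega)\,d\Pi$. Integrating over the level sets of $\omega$ gives
\[
Eg=E\Big[c\,g\int_0^{1/c}\Big(1+\frac{2\mu_cy}g\Big)\Big(1+\frac{\mu_cy}g\Big)^{-1/\gamma}dy\Big].
\]
For $\gamma\le1/2$ the integrand is strictly less than 1, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary 2]
Up to a constant, (\ref{est}) at level $1-l/n$ equals $\sum_i(Y_i-s_i)_++(l/n)\sum_is_i$.
Adding the optimality inequalities at two levels shows that $\bar q(l)$ is nonincreasing in $l$, as noted by Bassett and Koenker (1982).
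Also $n^{-1}\sum_if(T_i,X_i)=O_P(1)$.

If $m/\nu\to0$, then by Theorem 2 and (\ref{mean}) both $\bar q(1)$ and $\bar q(m)$ equal $U(n/\nu)\{Eg_0+o_P(1)\}$.
Hence w.h.p.\ $0\le\hat\gamma\le\log\{\bar q(1)/\bar q(m)\}=o_P(1)$.

If $m/\nu\to\infty$, put $y=U(n/m)$. Theorem 1 gives $\bar q(xm)/y\toP x^{-\gamma}Eh$ for each $x\in(0,1]$.
By monotonicity, the terms of $\hat\gamma$ with $l>\eta m$ contribute $-\gamma\int_\eta^1\log x\,dx+o_P(1)$.
Comparison of the estimator with $f+y$ gives, simultaneously for all $l\le m$,
\[
\bar q(l)\le O_P(1)+y+\frac1l\sum_i\{h(T_i)Z_i-y\}_+\le O_P(1)\,\frac{ym}l,
\]
where we used Karamata's theorem.
So the remaining terms, which are nonnegative, contribute at most $m^{-1}\sum_{l\le\eta m}\{O_P(1)+\log(m/l)\}$.
Letting $\eta\to0$ gives $\hat\gamma\toP\gamma$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. {\it Discrete Appl. Math.} {\bf 47}, 207--217.
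\bibitem{Bai} Bai, Y., Mei, S., Wang, H. and Xiong, C. (2021). Understanding the under-coverage bias in uncertainty estimation. arXiv:2106.05515.
\bibitem{BOT} Bakhshi, M., Ostrowski, J. and Tikhomirov, K. (2024). On the optimal objective value of random linear programs. arXiv:2401.17530.
\bibitem{BDDW} Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. {\it Constr. Approx.} {\bf 28}, 253--263.
\bibitem{BK} Bassett, G. and Koenker, R. (1982). An empirical quantile function for linear models with iid errors. {\it J. Amer. Statist. Assoc.} {\bf 77}, 407--415.
\bibitem{BCCF} Belloni, A., Chernozhukov, V., Chetverikov, D. and Fern\'andez-Val, I. (2019). Conditional quantile processes based on series or many regressors. {\it J. Econometrics} {\bf 213}, 4--29.
\bibitem{CZ} Chen, L. and Zhou, C. (2026). Generalized linear models for extremes: estimation and inference in high dimensions. arXiv:2608.16137.
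\bibitem{Ch} Chernozhukov, V. (2005). Extremal quantile regression. {\it Ann. Statist.} {\bf 33}, 806--839.
\bibitem{CF} Chernozhukov, V. and Fern\'andez-Val, I. (2011). Inference for extremal conditional quantile models, with an application to market and birthweight risks. {\it Rev. Econom. Stud.} {\bf 78}, 559--589.
\bibitem{DGG} Daouia, A., Gardes, L. and Girard, S. (2013). On kernel smoothing for extremal quantile regression. {\it Bernoulli} {\bf 19}, 2557--2589.
\bibitem{dHF} de Haan, L. and Ferreira, A. (2006). {\it Extreme Value Theory: An Introduction}. Springer.
\bibitem{EK} El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. {\it Proc. Natl. Acad. Sci. USA} {\bf 110}, 14557--14562.
\bibitem{HS} He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. {\it J. Multivariate Anal.} {\bf 73}, 120--135.
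\bibitem{Ka} Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. {\it Math. USSR-Izv.} {\bf 11}, 317--333.
\bibitem{Kn} Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. {\it Ann. Statist.} {\bf 26}, 755--770.
\bibitem{KB} Koenker, R. and Bassett, G. (1978). Regression quantiles. {\it Econometrica} {\bf 46}, 33--50.
\bibitem{LT} Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer.
\bibitem{LWZ} LePage, R., Woodroofe, M. and Zinn, J. (1981). Convergence to a stable distribution via order statistics. {\it Ann. Probab.} {\bf 9}, 624--632.
\bibitem{LPRT} Litvak, A. E., Pajor, A., Rudelson, M. and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. {\it Adv. Math.} {\bf 195}, 491--523.
\bibitem{Lu} Luenberger, D. G. (1969). {\it Optimization by Vector Space Methods}. Wiley.
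\bibitem{PJ} Portnoy, S. and Jure\v{c}kov\'a, J. (1999). On extreme regression quantiles. {\it Extremes} {\bf 2}, 227--243.
\bibitem{SH} Slawski, M. and Hein, M. (2013). Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. {\it Electron. J. Stat.} {\bf 7}, 3004--3056.
\bibitem{Sm} Smith, R. L. (1994). Nonregular regression. {\it Biometrika} {\bf 81}, 173--183.
\bibitem{St} Stojnic, M. (2024). Exact objectives of random linear programs and mean widths of random polyhedrons. arXiv:2403.03637.
\bibitem{TWL} Tang, Y., Wang, H. J. and Li, D. (2024). High-dimensional extreme quantile regression. arXiv:2411.13822.
\bibitem{Ve} Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In {\it Compressed Sensing: Theory and Applications}, 210--268. Cambridge University Press.
\bibitem{WLH} Wang, H. J., Li, D. and He, X. (2012). Estimation of high conditional quantiles for heavy-tailed distributions. {\it J. Amer. Statist. Assoc.} {\bf 107}, 1453--1464.
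\bibitem{Ya} Yoshida, T. (2021a). Nonparametric smoothing for extremal quantile regression with heavy tailed data. {\it REVSTAT} {\bf 19}, 363--398. Numbering follows arXiv:1903.03242.
\bibitem{Yb} Yoshida, T. (2021b). Additive models for extremal quantile regression with Pareto-type distributions. {\it AStA Adv. Stat. Anal.} {\bf 105}, 103--134.
\end{thebibliography}

\end{document}
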